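# A difference of squares proof for the modeling power of the linear Gaussian GUM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Salaün, Petetin and Desbouvries compared Recurrent Neural Networks (RNN) and Hidden Markov Models (HMM) inside a generative unified model (GUM). Their main theorem determines the real pairs $(A,B)$ for which $1,B,AB,A^2B,\dots$ is a covariance sequence, and rests on the Carathéodory-Toeplitz theorem. In this paper we give a short proof which involves finite sums only. A change of variables turns the Toeplitz quadratic form into a difference of two squared norms. Sufficiency then follows from the triangle inequality, and necessity from one geometric test vector. The argument covers all real $A$ and $B$, with no separate treatment of $|A|=1$ or $|A|>1$. We also realize each admissible sequence by an explicit scalar linear Gaussian GUM, in which zero variances are allowed.**

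***Index Terms*—Covariance sequences, Toeplitz matrices, generative unified model**

## I. INTRODUCTION

Consider a real, centered, stationary Gaussian time series $\{X_t\}_{t\ge0}$ with unit variance, whose covariances are geometric from lag one onwards:

$$\operatorname{cov}(X_t,X_{t+\tau})=A^{\tau-1}B,\qquad \tau\ge1 \tag{1}$$

(with $0^0=1$). The problem is to decide for which $(A,B)\in\mathbb R^2$ such a series exists.

This question is central to the comparison of RNN and HMM in [6], whose Theorem 1 states that the answer is the union of a parallelogram and a line. Three approaches are available:

- The proof in [6], which is not printed there, uses the Carathéodory-Toeplitz theorem [1]. This theorem converts the question into one about an analytic function on the unit disk.
- The same authors later treated latent variables of any finite dimension through the positive real lemma, and returned to the scalar case as an example [5].
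- For $|A|<1$, (1) has the form of an ARMA(1,1) autocorrelation, whose admissible region is classical [3]. One can sum the spectral density and study its sign, using Herglotz's theorem [4]. The cases $|A|=1$ and $|A|>1$ then need their own arguments.

Each approach goes through a general criterion for the positivity of a sequence. As we shall see, no such criterion is needed, since both implications can be read from one completed square. The change of variables behind it is, up to time reversal, the filter with which Ansley [2] makes ARMA covariance matrices banded. The completed square is a finite counterpart of the classical passage from Carathéodory functions to Schur functions [7, Sec. 1.3]. Our contribution is the direct proof obtained from these two devices; the theorem is that of [6].

## II. GENERATIVE MODEL

### A. The linear Gaussian GUM

The scalar model of [6] can be written as

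$$X_t=bH_t+V_t,\qquad H_{t+1}=aH_t+cX_t+W_t,\qquad t\ge0. \tag{2}$$

Here $H_0$, the $V_t$ and the $W_t$ are independent centered Gaussian variables, with respective variances $\eta,\beta,\alpha\ge0$. A variable with zero variance is identically zero. The HMM corresponds to $c=0$, while the RNN has deterministic transitions, $\alpha=0$.

### B. Scope of the paper

As in [6], the observations are normalized by

$$(\star):\quad \operatorname{var}X_t=1\ \text{ for all } t\ge0.$$

The main theorem is stated and proved in Section III-B, which can be read on its own. Sections III-A and IV-A connect it with model (2). We do not revisit the description of the HMM and RNN subregions given in [6].

## III. COVARIANCE SEQUENCES OF THE GUM

### A. Geometric structure

Let us first rederive the covariance formula of [6]. Under $(\star)$ we have $b^2\operatorname{var}H_t=1-\beta=b^2\eta$, so that

$$\operatorname{cov}(X_t,bH_{t+1})=ab^2\operatorname{var}H_t+bc=ab^2\eta+bc.$$

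Moreover $H_{n+1}=(a+bc)H_n+cV_n+W_n$, and $(V_n,W_n)$ is independent of $X_t$ for $n>t$. Hence $\operatorname{cov}(X_t,X_{t+\tau})=\operatorname{cov}(X_t,bH_{t+\tau})$ is given by (1), with

$$(A,B)=\phi(a,b,c,\eta)\overset{\text{def}}{=}(a+bc,\ ab^2\eta+bc). \tag{3}$$

### B. The positivity domain

Let $\boldsymbol R_T(A,B)$ be the $T\times T$ matrix with diagonal entries $1$ and off-diagonal entries $A^{|i-j|-1}B$. Define

$$\mathcal P=\Big\{(A,B):\ |A|\le1,\ \tfrac{A-1}{2}\le B\le\tfrac{A+1}{2}\Big\},\qquad \mathcal D=\{(A,B):\ B=0\}.$$

**Theorem 1** ([6])**:** *Let $A,B\in\mathbb R$. The matrices $\boldsymbol R_T(A,B)$, $T\ge1$, are all covariance matrices (that is, positive semi-definite) if and only if $(A,B)\in\mathcal S=\mathcal P\cup\mathcal D$.*

*Proof:* Set $C=A-B$. The inequalities defining $\mathcal P$ read $|C+B|\le1$ and $|C-B|\le1$, so

$$(A,B)\in\mathcal P\iff |B|+|C|\le1. \tag{4}$$

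Given $\boldsymbol u\in\mathbb R^T$, let $s_0=0$ and $s_t=As_{t-1}+u_t$, that is, $s_t=\sum_{j=1}^tA^{t-j}u_j$. The map $\boldsymbol u\mapsto\boldsymbol s=(s_1,\dots,s_T)$ is a bijection of $\mathbb R^T$. Since $u_t+Bs_{t-1}=s_t-Cs_{t-1}$, completing the square gives

$$\boldsymbol u^{\mathsf T}\boldsymbol R_T(A,B)\,\boldsymbol u=\sum_{t=1}^T\big(u_t^2+2Bu_ts_{t-1}\big)=\sum_{t=1}^T\Big[(s_t-Cs_{t-1})^2-B^2s_{t-1}^2\Big]. \tag{5}$$

*Sufficiency.* If $B=0$, then (5) is a sum of squares. Suppose $|B|+|C|\le1$, and let $\boldsymbol s'=(0,s_1,\dots,s_{T-1})$. In Euclidean norm $\|\boldsymbol s\|\ge\|\boldsymbol s'\|$, so

$$\|\boldsymbol s-C\boldsymbol s'\|\ \ge\ \|\boldsymbol s\|-|C|\,\|\boldsymbol s'\|\ \ge\ (1-|C|)\,\|\boldsymbol s'\|\ \ge\ |B|\,\|\boldsymbol s'\|.$$

Thus (5), which equals $\|\boldsymbol s-C\boldsymbol s'\|^2-B^2\|\boldsymbol s'\|^2$, is nonnegative.

*Necessity.* Suppose $B\ne0$ and $|B|+|C|>1$. The open interval $(C-|B|,\,C+|B|)$ is nonempty and has an endpoint outside $[-1,1]$, so it contains some $q$ with $|q|\ge1$. Then $\delta=B^2-(q-C)^2>0$. For $\boldsymbol s=(1,q,\dots,q^{T-1})$, the value of (5) is

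$$1-\delta\sum_{t=2}^{T}q^{2(t-2)}\ \le\ 1-(T-1)\delta,$$

which is negative as soon as $T>1+1/\delta$. ∎

## IV. REALIZATION BY A GUM

### A. An explicit inverse mapping

By Section III, every model (2) which satisfies $(\star)$ has covariances (1) with $(A,B)\in\mathcal S$. It is also stated in [6] that every point of $\mathcal S$ is reached. Form (4) of the parallelogram yields suitable parameters directly.

**Proposition 1:** *For every $(A,B)\in\mathcal S$ there is a model (2), with $\eta,\beta,\alpha\ge0$, which satisfies $(\star)$ and $\phi(a,b,c,\eta)=(A,B)$.*

*Proof:* On $\mathcal D$, take $a=A$, $b=\beta=1$ and $c=\eta=\alpha=0$, so that $H_t=0$ and $X_t=V_t$.

On $\mathcal P$, choose $a\in\{-1,1\}$ such that $C=a|C|$, and set

$$b=1,\qquad \beta=|C|,\qquad \eta=1-|C|,\qquad c=B-a\eta,\qquad \alpha=\eta^2-B^2. \tag{6}$$

By (4) we have $\eta\ge|B|$, so the three variances are nonnegative. Also $a+bc=B+a|C|=A$ and $ab^2\eta+bc=B$.

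It remains to check $(\star)$. Assume that $\operatorname{var}H_t=\eta$, as is the case for $t=0$. Then $\operatorname{var}X_t=\eta+\beta=1$ and $\operatorname{cov}(H_t,X_t)=\eta$. Consequently $H_t-\eta X_t$ has variance $\eta-\eta^2$, and the three terms of

$$H_{t+1}=BX_t+a(H_t-\eta X_t)+W_t$$

are uncorrelated. Hence $\operatorname{var}H_{t+1}=B^2+(\eta-\eta^2)+(\eta^2-B^2)=\eta$, and $(\star)$ follows by induction. ∎

### B. Discussion

Let us finally relate these arguments to the approaches listed in the introduction. The following remarks play no role in the proofs.

- *Analytic and spectral approaches.* The Carathéodory-Toeplitz theorem leads to the function $F(z)=1+2Bz/(1-Az)$, whose Schur transform [7] is
$$\frac1z\,\frac{F(z)-1}{F(z)+1}=\frac{B}{1-Cz}.$$
This explains why $(B,C)$ are the natural coordinates. To pass between these functions and the matrices, however, one needs the general theorem or a Fourier argument, together with a discussion of the pole of $F$. Identity (5) holds for the matrices themselves, for every $A$. It also provides, for each pair outside $\mathcal S$, an explicit dimension and an explicit vector for which positivity fails.

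- *Stochastic realization.* In [5], realizations are indexed by the latent variances which solve a matrix inequality, and the positive real lemma guarantees that there is a solution. For $C\ne0$, model (6) is the member of that family with latent variance $1-|A-B|$. With this choice there is no quadratic inequality to solve, because nonnegativity of the variances is exactly condition (4).

## V. CONCLUDING REMARKS

We have proved Theorem 1 of [6], for all real $A$ and $B$, from a completed square, the triangle inequality and a geometric test vector. The proof presents the parallelogram as the set $|B|+|A-B|\le1$, and the same description gives a closed-form GUM at each of its points. This recovers by elementary means the conclusion of [6] on the GUM: scalar linear Gaussian models with standard marginals, zero variances being allowed, produce exactly the centered, unit variance, stationary Gaussian series with covariances of the form (1).

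## REFERENCES

[1] N. I. Akhiezer. *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd, 1965.

[2] C. F. Ansley. An algorithm for the exact likelihood of a mixed autoregressive-moving average process. *Biometrika*, 66(1):59–65, 1979.

[3] G. E. P. Box and G. M. Jenkins. *Time Series Analysis: Forecasting and Control*. Holden-Day, 1970.

[4] P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*. Springer, second edition, 1991.

[5] F. Desbouvries, Y. Petetin, and A. Salaün. Expressivity of hidden Markov chains vs. recurrent neural networks from a system theoretic viewpoint. arXiv:2208.08175, 2022.

[6] A. Salaün, Y. Petetin, and F. Desbouvries. Comparing the modeling powers of RNN and HMM. In *IEEE International Conference on Machine Learning and Applications (ICMLA)*, 2019.

[7] B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. American Mathematical Society, 2005.
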